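\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\LARGE Recovering a Contribution Plan with a Regular Start
\vskip0.3cm
from the Distribution of Terminal Wealth}
\vskip0.7cm
Claude. Autonomous unpublished manuscript
\vskip0.7cm
{\Large Abstract:}
\end{center}
\noindent
A saver pays a deterministic schedule of contributions into a portfolio that follows a geometric Brownian motion with known parameters. Many schedules reach a given goal at a given confidence level, and they form an efficient frontier. We ask whether two schedules can be equivalent at all confidence levels at once. We show that they cannot, under a condition on an arbitrarily short initial period. It is enough that the initial wealth be positive and the contribution rates have bounded variation near the start, or that the rates be analytic at the start. Afterwards the schedules may be arbitrary positive measures. Under this condition, the integer moments of terminal wealth already determine the schedule. The result also has a sharp local form. If the initial wealth is positive and two such schedules with horizon $T$ first differ at time $t_*$, then the relative difference of their probabilities of exceeding a large goal $x$ is $O(x^{-t_*/T+\varepsilon})$ for every $\varepsilon>0$, and for no $\varepsilon<0$. As an application, Asian option prices at one maturity determine a deterministic volatility term structure among those that are analytic at maturity.

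\section{Introduction}

We study an inverse problem for a saver who fixes a contribution schedule in advance and invests in a portfolio with lognormal returns. Halperin (2023) \cite{Halperin} treated the direct problem for contribution rates $u_0e^{\xi t}$. He reduced it to a Schr\"odinger equation with the Morse potential, and computed the probability that terminal wealth misses a goal. The plans for which this probability equals a level $\alpha$ form a curve, his \emph{efficient frontier}, and the model does not distinguish between its points. He also interpreted planning as a quantum control problem, in which contributions steer a wave function to a desired terminal state.

This raises a question: how much of the degeneracy remains when the whole terminal state is prescribed? If the schedule is an arbitrary function of time, can two plans lie on a common frontier for every $\alpha$?

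There are two reasons to expect that they can. First, the data refer to a single date, while the unknown is a function of time. If returns are added rather than compounded, terminal wealth is Gaussian and retains only two numbers from the schedule. Second, the obvious way to reconstruct the plan is not available. With finitely many payments on known dates, one can work backwards by subtracting the last payment and dividing a lognormal factor out of the Mellin transform. A continuous flow has no last payment to subtract.

We show that the terminal distribution nevertheless determines the plan, provided the plans compared have a \emph{regular start} in the sense of Sect.~\ref{s:regular}. This condition concerns only an arbitrarily short initial period. The plan is read forwards in time from the upper tail: for a saver with positive initial wealth, a change made at time $t$ affects the probability of exceeding a large goal $x$ at relative order $x^{-t/T}$. This exponent depends on neither the volatility nor the expected return.

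Terminal wealth is a weighted exponential functional of Brownian motion. The direct theory for exponential weights, including moment formulas, is surveyed by Matsumoto and Yor (2005) \cite{MY}. The closest inverse results that we know are those of Behme and Lindner (2015) \cite{BL}. They show that, in many cases, the law of $\int_0^\infty e^{-\xi_{t-}}d\eta_t$ determines one of two independent L\'evy processes $\xi,\eta$ when the other is given. Their method uses the equation satisfied by a stationary law, and does not apply to a time-dependent plan on a finite horizon. To our knowledge, uniqueness for such plans has not been established before.

Our statements are modelled on the local Borg--Marchenko theorem of Simon (1999) \cite{Simon}, according to which two Schr\"odinger potentials agree on an initial interval exactly when their Weyl functions are exponentially close. We also borrow his strategy of writing the data as a Laplace transform plus an exponentially small error. Here the unknown depends on time rather than space, and moments take the place of the Weyl function. The main new difficulty is that each order of the expansion in the unknown loses one more derivative. It is also worth noting that moments identify the plan although the law of the integral of geometric Brownian motion is not determined by its moments, see H\"orfelt (2005) \cite{Horfelt}.

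Sect.~\ref{s:problem} sets up the problem, Sect.~\ref{s:results} states the results, and Sect.~\ref{s:summary} summarizes them and lists what is left open. The main theorem is proved in Appendix A, except for one case that occupies Appendix B. The other results are proved in Appendices C and D.

\section{The inverse contribution problem}
\label{s:problem}

\subsection{Plans and terminal wealth}

Fix a horizon $T>0$, an expected return $\bar r$ and a volatility $\sigma>0$. Wealth follows
\[
d\Pi_t=\bar r\,\Pi_t\,dt+\sigma\Pi_t\,dW_t+U(dt),\qquad \Pi_{0-}=0,
\]
where $U$ is a deterministic finite positive measure on $[0,T]$. Its atom at zero is the initial wealth $\Pi_0$. The policies of \cite{Halperin} are $U=\Pi_0\delta_0+u_0e^{\xi t}dt$.

We call the discounted measure $\mu(dt)=e^{-\bar rt}U(dt)$ the \emph{plan}, and write $C(t)=\mu([0,t])$. Time zero is the start of saving, so we always assume that $C(t)>0$ for $t>0$. From now on we measure time in units of $\sigma^{-2}$, so that $\sigma=1$. The discounted terminal wealth is then
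\begin{equation}
X=\int_{[0,T]}\frac{S_T}{S_t}\,\mu(dt),\qquad S_t=e^{W_t-t/2}.
\end{equation}
We put $M_z=\E X^z$ and $G(x)=P[X>x]$. Quantities that belong to a second plan $\tilde\mu$ carry a tilde. Two distinct plans have a \emph{first date of disagreement}
\[
t_*=\inf\{t: C(t)\ne\tilde C(t)\}=\min\supp(\mu-\tilde\mu).
\]
The Laplace transform of a measure is denoted by $\hat\nu(z)=\int e^{-zt}\nu(dt)$.

\subsection{Moments as a gas of payment dates}

A Gaussian computation gives
\begin{equation}
\label{e:wick}
\E\prod_{i=1}^n\frac{S_T}{S_{t_i}}=\exp\sum_{i<j}(T-t_i\vee t_j).
\end{equation}
Therefore
\begin{equation}
\label{e:Z}
M_n=e^{\binom n2T}Z_n(\mu),\qquad
Z_n(\mu)=\int I_n\,d\mu^{\otimes n},\qquad
I_n=\exp\Big(-\sum_{i<j}t_i\vee t_j\Big),
\end{equation}
with $Z_0=1$. We can view $Z_n$ as the partition function of $n$ particles placed at payment dates. For large $n$ they gather near time zero, and moving one of them to time $t$ costs a factor of about $e^{-nt}$. High moments thus act like a Laplace transform of the plan, except at the very start, where the particles interact.

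\subsection{Regular start}
\label{s:regular}

We say that two plans have a \emph{regular start} if at least one of the following holds for some $b\in(0,T)$:
\begin{itemize}
\item[(R1)] $C-\tilde C$ does not take both signs on $[0,b]$;
\item[(R2)] both initial wealths are positive, and both plans have densities of bounded variation on $(0,b)$.
\end{itemize}
Nothing is assumed after time $b$. Under (R2), the plans may cross infinitely often near zero.

Condition (R1) holds if $t_*>0$, if the initial wealths differ, or if both contribution rates are analytic on some $[0,b)$. In particular, let $\mathcal R$ be the class of plans that have either positive initial wealth and a rate of bounded variation near zero, or no initial wealth and a rate that is analytic at zero. Any two plans in $\mathcal R$ have a regular start.

\section{Identification of the contribution policy}
\label{s:results}

\subsection{The first date of disagreement}

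\begin{theorem}
\label{t:moments}
For two distinct plans with a regular start,
\[
\limsup_{n\to\infty}\frac1n\log\frac{|M_n-\tilde M_n|}{M_n+\tilde M_n}=-t_*,
\]
where $n$ runs over the integers. Hence two plans with a regular start coincide if $M_n=\tilde M_n$ for all large $n$. In particular, the law of terminal wealth determines the plan within $\mathcal R$.
\end{theorem}

In the original units, the right-hand side is $-\sigma^2t_*$. The volatility disappears when the result is expressed through the probability of reaching a goal.

\begin{theorem}
\label{t:tails}
For two distinct plans with a regular start and positive initial wealths,
\[
\limsup_{x\to\infty}\frac1{\log x}\log\frac{|G(x)-\tilde G(x)|}{G(x)+\tilde G(x)}=-\frac{t_*}{T}.
\]
\end{theorem}

For example, take two plans with positive initial wealth that first differ halfway to the horizon. The exponent is then $-1/2$, and no later adjustment of either plan can change it.

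\subsection{Efficient frontiers}

For each $\alpha\in(0,1)$ there is exactly one discounted goal $q(\alpha)$ with $P[X\le q(\alpha)]=\alpha$, see Lemma~\ref{l:analytic}. Two plans lie on a common frontier at level $\alpha$ when $q(\alpha)=\tilde q(\alpha)$. Although Theorem~\ref{t:tails} concerns very large goals, exact knowledge of ordinary goals is enough for uniqueness.

\begin{theorem}
\label{t:frontiers}
(a) Suppose that two plans with a regular start satisfy $q(\alpha)=\tilde q(\alpha)$ on a set of levels with an accumulation point in $(0,1)$. Then they coincide.

(b) Fix finitely many levels and an exponential plan with $u_0>0$. There are two distinct plans with its initial wealth, and with analytic rates arbitrarily close to its rate, that lie on common frontiers at all these levels.
\end{theorem}

Thus the goals attainable with shortfall probabilities between 4\% and 5\% determine a plan within $\mathcal R$, while no finite table of goals does so in general.

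\subsection{Time-dependent volatility}

A time-dependent volatility can be absorbed into the plan by a change of clock. This lets us exchange the roles of the known and the unknown. Consider an asset with $dP_t=P_t(r\,dt+\sigma(t)dW_t)$, where $P_0>0$ and $r$ are given and $\sigma\in L^2(0,T)$ is positive and deterministic. European options with maturity $T$ reveal only $\int_0^T\sigma^2dt$.

\begin{corollary}
\label{c:asian}
Let $\sigma,\tilde\sigma$ be two such volatilities, and assume that $\sigma-\tilde\sigma$ does not take both signs on some interval $(T-b,T)$. Suppose that the prices of calls on $T^{-1}\int_0^TP_t\,dt$ agree on a set of strikes with an accumulation point in $(0,\infty)$. Then $\sigma=\tilde\sigma$ almost everywhere on $(0,T)$.
\end{corollary}

The sign assumption holds whenever both volatilities are analytic on some $(T-b,T]$, for example if they are piecewise constant.

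\subsection{Starting with no wealth}

Condition (R2) requires positive initial wealth. Without it, the leading response of high moments to a change of plan can vanish, and the frequencies at which this happens can be listed exactly.

\begin{proposition}
\label{p:zeta}
Let $\rho$ be a nonreal number with $1/2<\Re\rho\le1$. For the plans $\mu=\exp(\Re t^\rho)\,dt$ and $\tilde\mu=dt$ on $[0,T]$,
\[
\log\frac{M_n}{\tilde M_n}
=2\Re\Big[\Gamma(1+\rho)\,(1-2^{1-\rho})\,\zeta(\rho)\,n^{1-\rho}\Big]+o(1),
\]
where $\zeta$ is the Riemann zeta function.
\end{proposition}

Hence $M_n/\tilde M_n\to1$ exactly when $(1-2^{1-\rho})\zeta(\rho)=0$. This happens for the Lipschitz rate $\exp(t\cos(2\pi\log_2t))$. The assertion that it never happens with $1/2<\Re\rho<1$ is a restatement of the Riemann hypothesis, arising from the same Mellin transform as the criterion of Salem (1953) \cite{Salem}. The proposition is not a counterexample to uniqueness, since it concerns only the leading term.

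\section{Summary}
\label{s:summary}

For plans with a regular start, the degeneracy of an efficient frontier comes from looking at too few confidence levels. It can survive any finite number of levels, but not an interval of them. In the language of control, a terminal state is reached by at most one plan in $\mathcal R$. Moreover, the date at which two such plans part can be read from their terminal distributions.

We have not proved uniqueness for all pairs of measures. By Theorem~\ref{t:moments}, the cumulative discounted contributions in a counterexample would have to cross infinitely often in every neighborhood of time zero, and (R2) would have to fail. We also give no stability estimate. Theorem~\ref{t:tails} suggests that reconstruction from noisy data is badly conditioned.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Asymptotics of the moments}

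We first prove three lemmas, and then turn to Theorem~\ref{t:moments}.

\begin{lemma}
\label{l:growth}
For every plan, $\log M_n=Tn^2/2+o(n^2)$, and $M_{n-\theta}/M_n=e^{-\theta Tn+o(n)}$ for each fixed $\theta>0$. In particular, $Z_{n-1}/Z_n=e^{o(n)}$. If $\mu(\{0\})=1$, then also $Z_n=e^{o(n)}$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ we have $C(\varepsilon)^ne^{-\varepsilon\binom n2}\le Z_n\le C(T)^n$, so $\log Z_n=o(n^2)$. The function $z\mapsto\log M_z$ is convex. For large $n$, its slope over $[n-\theta,n]$ therefore lies between its slopes over $[\lfloor(1-\varepsilon)n\rfloor,n]$ and $[n,\lceil(1+\varepsilon)n\rceil]$. These equal $Tn(1\mp\varepsilon/2)+o(n)$, which gives the second claim. Finally, if $\mu(\{0\})=1$, the bound $t_i\vee t_j\ge(t_i+t_j)/2$ yields $1\le Z_n\le\hat\mu(\frac{n-1}2)^n=(1+o(1))^n$.
\end{proof}

\begin{lemma}
\label{l:split}
Let $0<a\le T$, and let $\mu_0,\mu_1$ be the restrictions of a plan $\mu$ to $[0,a)$ and $[a,T]$. Then
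\begin{equation}
\label{e:split}
\frac{Z_n(\mu)}{Z_n(\mu_0)}
=1+\frac{nZ_{n-1}(\mu_0)}{Z_n(\mu_0)}\,\hat\mu_1(n-1)+O\big(e^{-2an+o(n)}\big)
=1+O\big(e^{-an+o(n)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Split the integral in (\ref{e:Z}) according to the number $k$ of particles in $[a,T]$. The terms $k=0,1$ are the two displayed terms. In general, $k(2n-k-1)/2$ pairs contain such a particle, so the $k$-th term of $Z_n(\mu)$ is at most
\[
n^kC(T)^kZ_{n-k}(\mu_0)\,e^{-ak(2n-k-1)/2}.
\]
Fix $0<\varepsilon<a/4$. Lemma~\ref{l:growth} gives a constant $K$ with $Z_{j-1}(\mu_0)\le Ke^{\varepsilon j}Z_j(\mu_0)$ for all $j\ge1$. For large $n$ and all $k\le n$, the $k$-th term divided by $Z_n(\mu_0)$ is thus at most $e^{2\varepsilon kn-ak(2n-k-1)/2}$. For $k=2,3$ this is $O(e^{-2(a-2\varepsilon)n})$. For $k\ge4$ we use $2n-k-1\ge n-1$ and sum a geometric series, obtaining $O(e^{-(2a-8\varepsilon)n})$. The second equality in (\ref{e:split}) follows from Lemma~\ref{l:growth}.
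\end{proof}

The next lemma is a form of the classical theorem on bounded moments.

\begin{lemma}
\label{l:laplace}
If $\nu\ne0$ is a finite signed measure with compact support in $[0,\infty)$, then $\limsup_n n^{-1}\log|\hat\nu(n)|=-\min\supp\nu$.
\end{lemma}

\begin{proof}
The upper bound is clear. For $|w|>1$ we have $\int(w-e^{-t})^{-1}\nu(dt)=\sum_{n\ge0}\hat\nu(n)w^{-n-1}$. If $\hat\nu(n)=O(e^{-an})$, the series is holomorphic for $|w|>e^{-a}$. The integral then has no jump across $(e^{-a},\infty)$, and Stieltjes inversion shows that $\nu$ vanishes on $[0,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:moments}]
By (\ref{e:Z}), the ratio in the theorem is
\[
d_n=\frac{|Z_n(\mu)-Z_n(\tilde\mu)|}{Z_n(\mu)+Z_n(\tilde\mu)}\le1 .
\]

\emph{Case 1: $t_*>0$.} Apply Lemma~\ref{l:split} to both plans with $a=t_*$. They have the same $\mu_0$. With $\nu=\mu-\tilde\mu$, Lemma~\ref{l:growth} gives
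\[
d_n=e^{o(n)}|\hat\nu(n-1)|+O\big(e^{-2t_*n+o(n)}\big),
\]
and the claim follows from Lemma~\ref{l:laplace}.

\emph{Case 2: $t_*=0$ and (R1) holds.} Say $C\ge\tilde C$ on $[0,b]$. Let $\mu^\sharp$ be the plan with cumulative function $\max(C,\tilde C)$, and put $\Delta=\max(C,\tilde C)-\tilde C\ge0$. Since $\mu^\sharp=\mu$ on $[0,b]$, Lemma~\ref{l:split} gives
\begin{equation}
\label{e:sharp}
Z_n(\mu)=Z_n(\mu^\sharp)\big(1+O(e^{-bn/2})\big).
\end{equation}
If $f$ is Lipschitz and decreases to zero on $[0,\infty)$, then
\[
\int f\,d(\mu^\sharp-\tilde\mu)=\int_0^\infty(-f')\,\Delta\,dt\ge0 .
\]
For $n\ge2$, the integrand $I_n$ has this property in each variable. Replacing $n-1$ of the factors $\mu^\sharp$ by $\tilde\mu$, one at a time, we get
\[
Z_n(\mu^\sharp)-Z_n(\tilde\mu)\ge\int_0^\infty\Delta(t)\int-\partial_tI_n(t,t_2,\dots,t_n)\,d\tilde\mu^{\otimes(n-1)}\,dt .
\]
Fix $0<\varepsilon<b/2$. As $t_*=0$ and $\Delta$ is right-continuous, there is $a\in(0,\varepsilon)$ with $c=\int_a^\varepsilon\Delta\,dt>0$. When $t_2,\dots,t_n<a<t$, we have $-\partial_tI_n=(n-1)e^{-(n-1)t}I_{n-1}$. The right-hand side is therefore at least
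\[
c\,e^{-\varepsilon n}Z_{n-1}\big(\tilde\mu|_{[0,a)}\big)=e^{-\varepsilon n+o(n)}Z_n(\tilde\mu),
\]
by Lemmas~\ref{l:growth} and \ref{l:split}. Together with (\ref{e:sharp}), this gives $d_n\ge e^{-\varepsilon n+o(n)}$. Now let $\varepsilon\to0$.

\emph{Case 3: $t_*=0$, (R2) holds and (R1) fails for every $b$.} The initial wealths are then equal, and by scaling we may take them to be 1. Appendix B shows that a bound $d_n=O(e^{-cn})$ with $c>0$ would force $t_*>0$. Hence the upper limit is zero.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: A Volterra equation for the start of the plan}

Assume that (R2) holds with $b\le1$, that both initial wealths are 1, and that $d_n$ decays exponentially. We show that the plans agree near zero.

By Lemma~\ref{l:split}, deleting all payments in $[b,T]$ preserves the exponential decay. We may thus take $\mu=\delta_0+u\,dt$ and $\tilde\mu=\delta_0+\tilde u\,dt$, where $u,\tilde u\ge0$ are right-continuous, have bounded variation and vanish on $[b,\infty)$. Put $h=u-\tilde u$ and $u_\theta=\tilde u+\theta h$ for $0\le\theta\le1$.

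\paragraph{Step 1: expansion around the initial wealth.}
Let $n=z+1$. Suppose that $m$ particles are at $s_1,\dots,s_m>0$ and the others are at zero. Since $s_i\vee s_j=s_i+s_j-s_i\wedge s_j$,
\[
I_n=\exp\Big(-z|s|+\sum_{i<j}s_i\wedge s_j\Big),\qquad |s|=\sum_is_i .
\]
We differentiate $Z_{z+1}(\delta_0+u_\theta\,dt)$ in $\theta$, set $m=k+1$ and use $(k+1)\binom{z+1}{k+1}=(z+1)\binom zk$. This gives
\begin{equation}
\label{e:diff}
\frac{Z_{z+1}(\mu)-Z_{z+1}(\tilde\mu)}{z+1}
=\int_0^1\!d\theta\int_0^b\!dt\;h(t)e^{-zt}\sum_{k=0}^z\binom zk\int_{[0,\infty)^k}e^{-z|s|}F_k(s)\,ds,
\end{equation}
where the term $k=0$ of the sum equals 1, and
\[
F_k(s)=\exp\Big(\sum_it\wedge s_i+\sum_{i<j}s_i\wedge s_j\Big)\prod_{i=1}^ku_\theta(s_i).
\]
The dependence of $F_k$ on $t$ and $\theta$ is suppressed. The coefficient $\binom zk$ has degree $k$ in $z$, which amounts to $k$ derivatives of a function that is not smooth. We will place exactly one derivative on each variable.

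\paragraph{Step 2: $F_k$ is a distribution function.}
The distribution function of a locally finite signed measure $\lambda$ on $[0,\infty)^k$ is $s\mapsto\lambda(\prod_i[0,s_i])$. Write $F\prec\bar F$ if $F$ and $\bar F$ are the distribution functions of measures with $|\lambda|\le\bar\lambda$.

We use a standard fact from the theory of Hardy--Krause variation: the product of two distribution functions is the distribution function of the image of the product measure under the coordinatewise maximum. Hence $\prec$ is preserved by sums and products. It is also preserved by exponentiation, because the exponential series converges in total variation on each box.

The function $s_i\wedge s_j$ is the distribution function of a positive measure, namely the image of Lebesgue measure under $r\mapsto r(e_i+e_j)$. Also $t\wedge s_i\prec1\wedge s_i$ for $t\le1$. Finally, $u$ and $\tilde u$ are the distribution functions of finite signed measures $\nu,\tilde\nu$ on $[0,b]$. Thus $u_\theta(s_i)\prec w(s_i)$, where $w(r)=(|\nu|+|\tilde\nu|)([0,r])$ is bounded by some $V$. It follows that
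\begin{equation}
\label{e:major}
F_k\prec\bar F_k:=\exp\Big(\sum_i1\wedge s_i+\sum_{i<j}s_i\wedge s_j\Big)\prod_iw(s_i),
\qquad \bar F_k(s)\le(eV)^ke^{k|s|/2}.
\end{equation}
Let $\lambda_k,\bar\lambda_k$ be the images under $s\mapsto|s|$ of the corresponding measures. By Fubini's theorem, for $p>k/2$,
\begin{equation}
\label{e:fubini}
\hat\lambda_k(p)=p^k\int e^{-p|s|}F_k(s)\,ds,\qquad
\int e^{-pr}\bar\lambda_k(dr)\le\Big(\frac{eVp}{p-k/2}\Big)^k .
\end{equation}

\paragraph{Step 3: summation over $k$.}
Let $\mathfrak m$ be Lebesgue measure on $[0,\infty)$, whose Laplace transform is $1/z$. Set $\kappa_0=\bar\kappa_0=\delta_0$ and, for $k\ge1$,
\[
\kappa_k=\frac1{k!}\,\lambda_k*(\delta_0-\mathfrak m)*(\delta_0-2\mathfrak m)*\dots*(\delta_0-(k-1)\mathfrak m).
\]
Define $\bar\kappa_k$ in the same way, with $\bar\lambda_k$ and with plus signs. Then $|\kappa_k|\le\bar\kappa_k$, and $\bar\kappa_k$ does not depend on $t$ or $\theta$. By (\ref{e:fubini}), the $k$-th term of the sum in (\ref{e:diff}) is exactly $\hat\kappa_k(z)$. Taking $p=3k/4$ in (\ref{e:fubini}), and using $1+j/p\le7/3$ for $j<k$, we find
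\[
\int e^{-3kr/4}\,\bar\kappa_k(dr)\le\frac{B^k}{k!},\qquad B=7eV .
\]
Consequently
\begin{equation}
\label{e:kbounds}
\bar\kappa_k([0,1])\le\frac{(eB)^k}{k!}\quad\text{for all }k,\qquad
\int_{(1,\infty)}e^{-zr}\bar\kappa_k(dr)\le e^{-z/4}\frac{B^k}{k!}\quad\text{for }k\le z .
\end{equation}
Let $\kappa=\sum_{k\ge0}\kappa_k|_{[0,1]}$ and $\bar\kappa=\sum_{k\ge0}\bar\kappa_k|_{[0,1]}$. By (\ref{e:kbounds}), these are finite measures, and
\[
\sum_{k=0}^z\hat\kappa_k(z)=\hat\kappa(z)+O(e^{-z/4})
\]
uniformly in $t$ and $\theta$. Thus (\ref{e:diff}) equals $\hat\Lambda(z)+O(e^{-z/4})$, where
\[
\Lambda=\int_0^1d\theta\int_0^bdt\;h(t)\,(\delta_t*\kappa)
\]
is a finite signed measure on $[0,2]$ that does not depend on $z$.

\paragraph{Step 4: uniqueness.}
Both partition functions are $e^{o(z)}$ by Lemma~\ref{l:growth}. The left-hand side of (\ref{e:diff}) therefore decays exponentially, and so does $\hat\Lambda(z)$. By Lemma~\ref{l:laplace}, $\Lambda$ vanishes on $[0,\varepsilon]$ for all small $\varepsilon$.

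The atom of $\kappa$ at zero is $\sum_kF_k(0)/k!=e^{u_\theta(0)}$. Its contribution to $\Lambda$ is $\gamma h(t)\,dt$, where $\gamma=\int_0^1e^{u_\theta(0)}d\theta\ge1$. The rest of $\kappa$ moves mass strictly to the right, and must cancel this contribution on $[0,\varepsilon]$. Hence
\[
\gamma\int_0^\varepsilon|h|\,dt\le\bar\kappa\big((0,\varepsilon]\big)\int_0^\varepsilon|h|\,dt .
\]
Since $\bar\kappa$ is finite, $\bar\kappa((0,\varepsilon])\to0$ as $\varepsilon\to0$. So $h=0$ almost everywhere near zero, that is, $t_*>0$. This completes the proof of Theorem~\ref{t:moments}. \qed

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: From moments to tails and frontiers}

\begin{proof}[Proof of Theorem~\ref{t:tails}]
\emph{Lower bound.} Suppose that the upper limit is less than $-t_*/T$. Then there are $\theta>t_*/T$ and $K$ such that $|G-\tilde G|\le Kx^{-\theta}(G+\tilde G)$ for all $x>0$. Since $M_z=z\int_0^\infty x^{z-1}G(x)\,dx$, we get
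\[
|M_n-\tilde M_n|\le\frac{Kn}{n-\theta}\,\big(M_{n-\theta}+\tilde M_{n-\theta}\big),\qquad n>\theta .
\]
Lemma~\ref{l:growth} gives $d_n\le e^{-\theta Tn+o(n)}$, which contradicts Theorem~\ref{t:moments}.

\emph{Upper bound.} There is nothing to prove if $t_*=0$. Otherwise the initial wealths are equal, and we scale them to 1. Put $L=\log x$ and $n=\lfloor L/T\rfloor$. By (\ref{e:Z}) and Lemma~\ref{l:growth},
\[
M_nx^{-n}=\exp\Big(-\frac{L^2}{2T}-\frac L2+o(L)\Big).
\]
The lognormal tail $P[S_T>x]$ has the same form, and $X\ge S_T$. Hence
\begin{equation}
\label{e:chernoff}
M_nx^{-n}\le x^{o(1)}G(x).
\end{equation}
Fix $\theta$ and $a$ with $0<\theta T<a<t_*$. Write $X=X_0+R$ and $\tilde X=X_0+\tilde R$, where $X_0$ comes from the common payments in $[0,a)$. Then
\begin{equation}
\label{e:two}
0\le G(x)-P[X_0>x]\le P[x-x^{1-\theta}<X_0\le x]+P[X>x,\ R>x^{1-\theta}].
\end{equation}

For the first term, note that $X_0$ is the product of $S_T/S_a$ and an independent positive variable. The Gaussian density $\varphi$ of $\log(S_T/S_a)$ satisfies $e^{ny}\varphi(y)\le K\,\E(S_T/S_a)^n$, with $K=(2\pi(T-a))^{-1/2}$. The density of $\log X_0$ is therefore at most $Ke^{-ny}M_n$. Since $nx^{-\theta}\to0$, the first term is $O(x^{-\theta})M_nx^{-n}$.

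For the second term, fix an integer $k$. By (\ref{e:wick}),
\[
\E[X^nR^k]\le C(T)^ke^{\binom k2T}e^{kn(T-a)}M_n .
\]
Markov's inequality bounds the second term by $O(x^{-k(a/T-\theta)})M_nx^{-n}$. We choose $k$ so that $k(a/T-\theta)\ge\theta$.

By (\ref{e:chernoff}), the right-hand side of (\ref{e:two}) is at most $x^{-\theta+o(1)}G(x)$. The same holds for $\tilde\mu$, so $|G-\tilde G|\le x^{-\theta+o(1)}(G+\tilde G)$. Now let $\theta\uparrow t_*/T$.
\end{proof}

We next need analyticity of the terminal distribution. The argument is the usual one for interior analyticity of solutions of parabolic equations. We include it because our coefficient need not be continuous in time.

\begin{lemma}
\label{l:analytic}
For any plan, let $\ell=\mu(\{T\})$. The function $H(x)=P[X\le x]$ is continuous, vanishes for $x\le\ell$, and is real-analytic and strictly increasing on $(\ell,\infty)$.
\end{lemma}

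\begin{proof}
After subtracting $\ell$, we may assume that $\ell=0$. Since $X>0$, only analyticity needs proof, and the other claims follow from it. With an independent standard normal variable $\mathcal N$ and $\varepsilon>0$, put
\[
Y_t=S_t\Big(\varepsilon\mathcal N+\int_{[0,t]}\frac{\mu(ds)}{S_s}\Big)-C(t),\qquad g(t,y)=P[Y_t\le y].
\]
Then $dY_t=(Y_t+C(t))\,dW_t$. Conditioning on $W$ shows that each derivative $g_k=\partial_y^kg$ is bounded. The Fokker--Planck equation, integrated once in $y$, is $\partial_tg=\partial_y(Dg_1)$ with $D=(y+C(t))^2/2$. Hence
\begin{equation}
\label{e:gk}
\partial_tg_k=\partial_y\Big(Dg_{k+1}+kD_yg_k+\tbinom k2g_{k-1}\Big).
\end{equation}

Fix $x_0>0$, and let $y_0=x_0-C(T)$ and $Q(r)=[T-r,T]\times[y_0-r,y_0+r]$. Since $C$ is continuous at $T$, we can choose $r$ so that $D$ is bounded away from zero on $Q(2r)$. Given $n$, put $Q_k=Q(2r-kr/n)$ and $N_k=\|g_k\|_{L^2(Q_k)}$ for $0\le k\le n$, and $N_{-1}=0$.

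For $k<n$, take a cutoff $\chi$ that equals 1 on $Q_{k+1}$, vanishes on the bottom and sides of $Q_k$, and has first derivatives $O(n)$. Multiply (\ref{e:gk}) by $\chi^2g_k$, integrate by parts, and absorb the terms containing $\chi g_{k+1}$ by Young's inequality. The result is
\[
\|g_k(T,\cdot)\|_{L^2(y_0-r,\,y_0+r)}+N_{k+1}\le K\,(nN_k+n^2N_{k-1}),
\]
where $K\ge1$ does not depend on $k$, $n$ or $\varepsilon$. As $0\le g\le1$, we have $N_0\le K_0$ with $K_0$ depending only on $r$. Induction gives $N_k\le K_0(2Kn)^k$, and then
\[
\|g_{n-1}(T,\cdot)\|_{L^2(y_0-r,\,y_0+r)}\le K_0(2Kn)^n\qquad\text{for all }n\ge1 .
\]
As $\varepsilon\to0$, $g(T,y)\to H(y+C(T))$ almost everywhere, so the same bounds hold for the distributional derivatives of $H$. By Sobolev's inequality and right-continuity, $H$ is analytic near $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:frontiers}]
(a) By Lemma~\ref{l:analytic}, $q$ and $\tilde q$ are continuous and strictly increasing. If the levels accumulate at $\alpha_0\in(0,1)$, then $H=\tilde H$ on a set that accumulates at $q(\alpha_0)=\tilde q(\alpha_0)>\ell\vee\tilde\ell$. By analyticity, $H=\tilde H$ on $(\ell\vee\tilde\ell,\infty)$. By continuity, both vanish at $\ell\vee\tilde\ell$. The two laws are therefore equal, and Theorem~\ref{t:moments} applies.

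(b) Given $k$ levels, multiply the exponential rate by $\exp(\varepsilon\sum_{i=0}^kc_it^i)$, where $c$ lies on the unit sphere of $\mathbb R^{k+1}$ and $\varepsilon>0$ is small. The variable $\log X$ is Lipschitz in $c$ with a deterministic constant, so the $k$ quantiles are continuous in $c$. By the Borsuk--Ulam theorem, they take the same values at some pair $c,-c$. The corresponding plans are distinct.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:asian}]
Let $v(t)=\int_t^T\sigma(s)^2ds$ and $T'=v(0)$. The process $P_t$ has the same law as $P_0e^{rt}S_{T'}/S_{v(t)}$, since their logarithms are Gaussian with the same mean and covariance. The average is thus distributed as the terminal wealth for the horizon $T'$ and the atomless plan
\[
C(s)=\frac{P_0}T\int_{v^{-1}(s)}^Te^{rt}\,dt .
\]
By Lemma~\ref{l:analytic}, call prices are analytic in the strike on $(0,\infty)$. They therefore agree for all strikes, and the two averages have the same law. Lemma~\ref{l:growth} then gives $T'=\tilde T'$. If, say, $\sigma\le\tilde\sigma$ near $T$, then $C\ge\tilde C$ near zero, which is (R1). Theorem~\ref{t:moments} gives $C=\tilde C$, and hence $v=\tilde v$.
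\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}
\section*{Appendix D: The gas without initial wealth}

Here we prove Proposition~\ref{p:zeta}. Put $\beta=\Re\rho$, and let $K$ denote constants that depend only on $\rho$. For ordered particles, $I_n=\exp(-\sum_k(k-1)t_k)$. In terms of the gaps $t_{i+1}-t_i$, with $t_0=0$, this is a product of exponentials with rates
\[
a_i=\tbinom n2-\tbinom i2=\tfrac12(n-i)(n+i-1),\qquad 0\le i<n .
\]
Let $\tau_k=\sum_{i<k}E_i/a_i$, where the $E_i$ are independent standard exponential variables. Then, for $n\ge2$,
\begin{equation}
\label{e:ratio}
\frac{M_n}{\tilde M_n}=\E\Big[\exp\Big(\Re\sum_{k=1}^n\tau_k^\rho\Big)\,\Big|\,\tau_n\le T\Big].
\end{equation}
Let $m_k$ and $s_k^2$ be the mean and variance of $\tau_k$, and let $J(x)=\log\frac{1+x}{1-x}$. From $a_i^{-1}=\frac2{2n-1}\big(\frac1{n-i}+\frac1{n+i-1}\big)$ we obtain
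\[
m_k\ge\frac{2k}{n^2},\qquad
s_k^2\le\frac K{n^2(n-k+1)},\qquad
nm_k=J\Big(\frac kn\Big)+O\Big(\frac1{n-k}\Big)\quad(k<n),
\]
and $nm_n=O(\log n)$. In particular, $P[\tau_n\le T]\to1$. We will also use
\begin{equation}
\label{e:holder}
|x^\rho-y^\rho|\le K|x^\beta-y^\beta|\le K\min\big(|x-y|^\beta,\ y^{\beta-1}|x-y|\big),\qquad x,y>0 .
\end{equation}

We first replace $\tau_k$ by $m_k$. Since $\E e^{\lambda(E_i-1)}\le e^{\lambda^2}$ for $|\lambda|\le1/2$, we have $\|\tau_k-m_k\|_{L^p}\le Kps_k$ for $p\ge1$. By (\ref{e:holder}), the variable $Y=\sum_k|\tau_k^\rho-m_k^\rho|$ satisfies
\[
\|Y\|_{L^p}\le Kp\,n^{1-2\beta}\sum_{k=1}^nk^{\beta-1}(n-k+1)^{-1/2}\le Kp\,n^{1/2-\beta}.
\]
As $\beta>1/2$, summing the exponential series gives $\E e^Y\to1$. So (\ref{e:ratio}) yields
\[
\log(M_n/\tilde M_n)=\Re\sum_km_k^\rho+o(1).
\]

By (\ref{e:holder}) again, $\sum_k(nm_k)^\rho=\sum_{k<n}J(k/n)^\rho+O(n^{1-\beta}\log n)$. The function $J^\rho$ has variation $O(\log n)$ on $[0,1-1/n]$, and its integral over $[1-1/n,1]$ is $O(n^{-1}\log n)$. Therefore
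\[
\sum_km_k^\rho=n^{1-\rho}\int_0^1J(x)^\rho\,dx+O(n^{1-2\beta}\log n).
\]
Finally, the substitution $x=\tanh(s/2)$ and an integration by parts give
\[
\int_0^1J(x)^\rho\,dx=2\rho\int_0^\infty\frac{s^{\rho-1}}{e^s+1}\,ds
=2\,\Gamma(1+\rho)(1-2^{1-\rho})\zeta(\rho).
\]
This proves the proposition. \qed

\end{document}
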